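# The Sample Complexity of Risk-Averse Total-Reward Learning with Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse Q-learning relies on the risk measure being elicitable, but most coherent risk measures are not. We determine what value function approximation can achieve for an arbitrary continuous risk measure. With $N$ state-action pairs and function classes of $2^d$ elements, the optimal number of samples is $\Theta(d^{1/k}N^{1-1/k})$. The integer $k$, called the order, is the number of independent draws needed to tell two risk values apart. A spectral risk measure has finite order exactly when its distortion is a polynomial, and the order is then the degree. When the order is infinite, upper and lower bounds of the same form hold with orders that depend on the accuracy $\epsilon$. Up to logarithms, this order is $\epsilon^{-1/2}$ for conditional value-at-risk (CVaR) and lies between $\epsilon^{-1/3}$ and $\epsilon^{-1/2}$ for entropic value-at-risk (EVaR). We also quantify how learning additional statistics lowers the order.

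## 1 Introduction

Risk-averse reinforcement learning (RL) replaces the expected return by a risk measure that penalizes bad outcomes. Su et al. [1] gave Q-learning algorithms for the entropic risk measure (ERM) and EVaR under the total reward criterion (TRC), building on planning results in [2, 3]. Their update is possible because ERM is *elicitable*: it minimizes an expected loss that involves a single observation. They handle EVaR indirectly, by learning ERM value functions on a grid of risk levels. Their analysis is tabular, and they leave value function approximation open.

In risk-neutral RL, a small function class that is closed under the Bellman operator replaces the number of states in the sample complexity [4]. Guarantees for non-elicitable risk measures typically ask for more. Examples are a second class that represents a dual variable [5], a simulator [6], or a tabular model [7]. Elicitation theory explains why ordinary regression fails for these risk measures [8, 9, 10]. It does not say how many samples the best possible learner needs.

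This paper answers that question. There are three difficulties. First, without a loss function there is no empirical objective to minimize. Second, with fewer samples than states, the transition law of a typical state cannot be estimated. Third, the answer depends on the algebraic geometry of the level sets of the risk measure, which must be worked out for each family.

Our main contribution is the sample complexity law $d^{1/k}N^{1-1/k}$, which interpolates geometrically between the size of the function class and the size of the MDP. In particular, at any fixed accuracy, *every* continuous risk measure can be optimized from a polynomially sublinear number of samples, with no model of a quantile or dual variable. Our second contribution is to compute the order $k$, as summarized below.

| Risk measure | Additional statistics learned | Order $k$ at accuracy $\epsilon$ |
|---|---|---|
| ERM | none | $1$ |
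| Spectral, polynomial distortion | none | its degree, for small $\epsilon$ |
| Any other spectral | none | unbounded as $\epsilon\to0$ |
| CVaR | $m\ge0$ equally spaced partial moments | $\tilde\Theta\big(((m+1)\epsilon)^{-1/2}\big)$ |
| EVaR | none | $\tilde\Omega(\epsilon^{-1/3})$ and $\tilde O(\epsilon^{-1/2})$ |
| EVaR | ERM on a fine grid, as in [1] | $1$ |

The closest earlier work concerns losses with several observations. Casalaina-Martin et al. [11] showed that matching mixtures from two level sets rule out such a loss, and they related the number of observations to the algebraic degree of level sets. Our order is a quantitative version of their obstruction, and we prove that it determines the optimal sample size. Frongillo et al. [12] studied regression with these losses when conditional laws vary smoothly with the covariate, and gave a birthday-type lower bound for the variance. We assume no smoothness. Lower bounds that grow with the number of states are known in risk-neutral RL when the class is not closed under the Bellman operator [13]. Ours hold even when it is.

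Section 2 describes the setting. Section 3 defines the order and the algorithm. Section 4 states the sample complexity theorem, and Section 5 computes the order of common risk measures.

## 2 Preliminaries for Risk-Averse Learning with Function Approximation

**Notation.** Random variables carry a tilde, and $\|\cdot\|$ is the maximum norm. The set $\mathcal P$ of probability laws on $[-1,1]$ has the weak topology, in which it is compact. The law of $k$ independent draws from $P$ is $P^{\otimes k}$. The range $[-1,1]$ is only a choice of units.

**Monetary risk measures.** A *risk measure* $\rho$ is a law-invariant, monotone function of bounded random variables with $\rho[0]=0$ and $\rho[\tilde x+c]=\rho[\tilde x]+c$. We assume throughout that $\rho$ is *continuous*, meaning weakly continuous on the laws supported in any compact interval. For $\beta>0$ and $\alpha\in(0,1)$, two examples are
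$$
\mathrm{ERM}_\beta[\tilde x]=-\beta^{-1}\log\mathbb E e^{-\beta\tilde x},\qquad
\mathrm{EVaR}_\alpha[\tilde x]=\sup_{\beta>0}\ \mathrm{ERM}_\beta[\tilde x]+\beta^{-1}\log\alpha .
$$
EVaR [14] is continuous because restricting $\beta$ to a large compact interval changes the supremum by a uniformly small amount.

A *spectral* risk measure is
$$
\rho[\tilde x]=a+\int_a^\infty\varphi\big(\mathbb P[\tilde x>z]\big)\,dz,\qquad\text{for any constant }a\le\tilde x. \tag{1}
$$
Its *distortion* $\varphi\colon[0,1]\to[0,1]$ is continuous and convex, with $\varphi(0)=0$ and $\varphi(1)=1$. The choice $\varphi(p)=p^j$ gives the expected minimum of $j$ independent copies [15]. The choice $\varphi(p)=(p-1+\alpha)_+/\alpha$ gives CVaR, which on $\mathcal P$ satisfies [16]
$$
\mathrm{CVaR}_\alpha(P)=\max_{t\in[-1,1]}L_t(P),\qquad L_t(P):=t-\alpha^{-1}\mathbb E_P(t-\tilde x)_+ . \tag{2}
$$

**Risk-averse Markov decision processes.** An MDP has a finite set $\mathcal S$ of non-sink states, a sink $e$, a finite action set $\mathcal A$, and an initial distribution $\mu$ on $\mathcal S$. Each pair $x\in\mathcal X:=\mathcal S\times\mathcal A$ determines a joint law of a reward $\tilde r\in[-1,1]$ and a next state $\tilde s'$. We write $p(s\mid x)$ for the transition probabilities. All value functions vanish at $e$.

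For a stationary deterministic policy $\pi$, define
$$
(T^\pi v)(s):=\rho\big[\tilde r+v(\tilde s')\mid s,\pi(s)\big],\qquad
v^\pi:=\liminf_{t\to\infty}(T^\pi)^t0,\qquad v^\star:=\max_\pi v^\pi .
$$
The policy is *$\epsilon$-optimal* if $\sum_s\mu(s)\,(v^\star(s)-v^\pi(s))\le\epsilon$.

This is the nested total reward criterion [17]. For ERM, $v^\pi$ equals the ERM of the total reward, as in [1, 2]. For EVaR, it is the value of a robust MDP with Kullback–Leibler ambiguity sets. Our lower bounds use MDPs that stop after one step, so they apply equally to the static risk of the return from each state.

In place of a contraction, we assume that small Bellman errors have a bounded effect.

**Assumption 2.1 (Horizon).** There is $H\ge1$ such that for each $\pi$, each $v\colon\mathcal S\to[-1,1]$ and each $\xi\in[0,1/H]$,
$$
T^\pi v\le v+\xi\ \Rightarrow\ v^\pi\le v+H\xi,\qquad
T^\pi v\ge v-\xi\ \Rightarrow\ v^\pi\ge v-H\xi .
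$$

If every episode ends within $H$ steps, iterating $T^\pi$ verifies the assumption for every $\rho$. For ERM, transience suffices, even if some policies have value $-\infty$.

**Lemma 2.2.** Suppose that from every state, every policy reaches $e$ within $t_0$ steps with probability at least $1/2$. Then Assumption 2.1 holds for $\mathrm{ERM}_\beta$, with $H$ depending only on $\beta$ and $t_0$.

**Data.** The learner receives $n$ independent transitions $(\tilde x_i,\tilde r_i,\tilde s_i')$, with $\tilde x_i$ drawn from an unknown distribution $\nu$. We use the coverage condition of [18, 19].

**Assumption 2.3 (Coverage).** For all $x\in\mathcal X$, $s\in\mathcal S$ and $a\in\mathcal A$, both $\mu(s)$ and $p(s\mid x)$ are at most $C\nu(s,a)$.

**Critics.** Many algorithms learn further statistics along with the risk value. A *critic* is a continuous map
$$
\Gamma=(\Gamma_0,\dots,\Gamma_m)\colon\mathcal P\to\mathbb R^{m+1},\qquad\Gamma_0=\rho .
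$$
We call $\Gamma_1,\dots,\Gamma_m$ its *heads*. Plain Q-learning has no heads. For $f\colon\mathcal X\to\mathbb R$, let $v_f(s):=\max_af(s,a)$, and let $P_{f,x}$ be the law of the *target* $\tilde r+v_f(\tilde s')$ given $x$. The Bellman operator is $(Bf)(x):=\rho(P_{f,x})$.

**Assumption 2.4 (Representation).** The learner knows classes $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and $\mathcal G\subseteq\Gamma(\mathcal P)^{\mathcal X}$, each with at most $2^d$ elements. All targets of all $f\in\mathcal F$ lie in $[-1,1]$. In addition:

- (a) some $f\in\mathcal F$ satisfies $Bf=f$;
- (b) for each $f\in\mathcal F$, the function $x\mapsto\Gamma(P_{f,x})$ belongs to $\mathcal G$.

Without heads, these are the usual realizability and completeness conditions [4].

Fix $\Gamma$, $C\ge2$ and $H\ge1$. The *sample complexity* $n^\star(N,d,\epsilon)$ is the least $n$ for which some learner returns an $\epsilon$-optimal policy with probability at least $0.9$ on every instance that has $|\mathcal X|\le N$ and satisfies the three assumptions.

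## 3 The Order of a Critic and a Learning Algorithm

This section replaces the loss function of Q-learning by a family of tests. Proofs are in Appendix A.

### 3.1 The Order

A *prior* $\Lambda$ is a probability distribution on $\mathcal P$. Drawing $P$ from $\Lambda$ and then sampling $k$ times from $P$ produces the law $\Lambda^{(k)}:=\int P^{\otimes k}\,d\Lambda(P)$.

**Definition 3.1.** For $\eta\in(0,2]$, two priors $\Lambda,\Lambda'$ are *$\eta$-separated* if they are concentrated on level sets $\{\Gamma=\gamma\}$ and $\{\Gamma=\gamma'\}$ with $|\gamma_0-\gamma_0'|\ge\eta$. The *order at resolution $\eta$*, written $k(\eta)$, is the least $k\ge1$ such that $\Lambda^{(k)}\ne\Lambda'^{(k)}$ for all $\eta$-separated priors. The *order* is $k^\star:=\sup_{\eta>0}k(\eta)$.

The function $k(\eta)$ is non-increasing. ERM has order one, because $\Lambda^{(1)}$ determines $\mathbb Ee^{-\beta\tilde x}$, which is constant on each level set. The next lemma turns the definition into tests with a uniform margin.

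**Lemma 3.2.** For each $\eta$, the order $k=k(\eta)$ is finite. There are $c>0$ and $\zeta\in(0,\eta]$ with the following property. For all $\gamma,\gamma'\in\Gamma(\mathcal P)$ with $|\gamma_0-\gamma_0'|\ge\eta$, some continuous $\psi_{\gamma,\gamma'}\colon[-1,1]^k\to[-1,1]$ satisfies
$$
\int\psi_{\gamma,\gamma'}\,dP^{\otimes k}\ 
\begin{cases}\ge c&\text{if }\|\Gamma(P)-\gamma\|\le\zeta,\\ \le-c&\text{if }\|\Gamma(P)-\gamma'\|\le\zeta.\end{cases}
$$

### 3.2 The Algorithm

The algorithm applies these tests at the few pairs $x$ that happen to be sampled at least $k$ times. It selects functions by a pairwise tournament, a device from density estimation [20] that was also used for RL in [19].

**Algorithm 1: Tournament Q-learning**

*Input:* samples, classes $\mathcal F$ and $\mathcal G$, and a resolution $\eta$. Take $k,c,\psi$ from Lemma 3.2 and let $\ell:=\lceil2c^{-2}\log(30\cdot4^d)\rceil$.

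1. For each $x$, split the samples at $x$, in order of arrival, into *groups* of size $k$. Leave any remainder ungrouped.
2. For each $f\in\mathcal F$, run a tournament. For each pair $g,g'\in\mathcal G$, listed in a fixed order:
   - Let $\mathcal D(g,g'):=\{x:|g_0(x)-g_0'(x)|\ge\eta\}$. Skip the pair if fewer than $\ell$ groups lie in this set.
   - Otherwise, evaluate $\psi_{g(x),g'(x)}$ on the $k$ targets $\tilde r_i+v_f(\tilde s_i')$ of each such group, and add the results.
   - Eliminate $g'$ if the sum is non-negative, and $g$ otherwise.

   Let $\hat g^f$ be a function that was never eliminated, or any function if none remains.
3. Choose $f\in\mathcal F$ that minimizes the fraction of samples with $|f(\tilde x_i)-\hat g_0^f(\tilde x_i)|>3\eta$.
4. Return a policy that is greedy for $f$.

## 4 Sample Complexity Analysis

The following theorem is our main result. Its proof is in Appendix B.

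**Theorem 4.1.** Let $\Gamma$ be any critic and let $\epsilon\in(0,1/16]$. Put
$$
k_-:=k(16\epsilon),\qquad k_+:=k\big(\epsilon/(24H)\big).
$$
There is a constant $K$, depending only on $\Gamma,C,H,\epsilon$, such that for all integers $1\le d\le N/2$,
$$
\tfrac14\,d^{1/k_-}N^{1-1/k_-}\ \le\ n^\star(N,d,\epsilon)\ \le\ K\,d^{1/k_+}N^{1-1/k_+}.
$$
Algorithm 1 attains the upper bound. It does so even if conditions (a) and (b) of Assumption 2.4 hold only up to the error $\zeta$ of Lemma 3.2 in the maximum norm.

Both bounds come from counting repeated visits. When $n\le N$ samples are spread evenly, about $n^k/N^{k-1}$ pairs are visited $k$ times. The upper bound shows that $O(d)$ groups suffice and that uneven sampling does no harm. The lower bound constructs MDPs in which a pair reveals nothing until its $k$-th visit. This use of matching moments follows lower bounds in distribution testing [21].

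Since $k(\eta)$ is integer-valued and monotone, the theorem has the following immediate consequence.

**Corollary 4.2.** If $k^\star<\infty$, then for every sufficiently small $\epsilon$,
$$
n^\star(N,d,\epsilon)=\Theta\big(d^{1/k^\star}N^{1-1/k^\star}\big),
$$
with constants independent of $N$ and $d$. If $k^\star=\infty$, then for fixed $d$ the exponent of $N$ is below one at each fixed $\epsilon$ and tends to one as $\epsilon\to0$.

The limiting exponent of $N$ therefore always belongs to $\{0,\tfrac12,\tfrac23,\tfrac34,\dots\}\cup\{1\}$.

*Remark 1 (Linear features).* The tolerance $\zeta$ allows infinite classes to be replaced by finite covers, since $B$ is non-expansive. The upper bound thus holds for bounded linear classes of dimension $d$, with a larger $K$. The classes in the lower bound are linear in $d+1$ indicator features.

*Remark 2 (Simulators).* Suppose that each sample contains $b$ independent transitions from the same pair. Then Theorem 4.1 holds with $\lceil k_\pm/b\rceil$ in place of $k_\pm$. The proof is unchanged, because a pair supplies at least $k$ observations exactly when it is sampled at least $\lceil k/b\rceil$ times.

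## 5 Orders of Spectral Risk Measures, CVaR and EVaR

We now compute the order for the standard coherent risk measures. Proofs are in Appendix C.

### 5.1 Spectral Risk Measures

**Theorem 5.1.** Let $\rho$ be spectral with distortion $\varphi$, and let the critic have no heads. If $\varphi$ is a polynomial, then $k^\star=\deg\varphi$. Otherwise, $k^\star=\infty$.

Every exponent allowed by Corollary 4.2 is therefore attained by a coherent risk measure. For instance, the expected minimum of two draws needs $\Theta(\sqrt{dN})$ samples. The case of degree one corresponds to Ziegel's result that the mean is the only elicitable spectral risk measure [10].

### 5.2 CVaR

For $m\ge0$, let $w:=2/(m+1)$ and consider the heads
$$
\Gamma_j(P):=\mathbb E_P(t_j-\tilde x)_+,\qquad t_j:=-1+jw,\qquad j=1,\dots,m. \tag{3}
$$
Together with the mean, they carry the same information as the representation used in categorical distributional RL [22]. The case $m=0$ is CVaR alone.

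**Theorem 5.2.** Let $\rho=\mathrm{CVaR}_\alpha$ with the heads (3), and let $\kappa:=\frac12\min\{1,(1-\alpha)/\alpha\}$. For $0<\eta\le w$,
$$
\left\lfloor\sqrt{\frac{\kappa w}{24\eta}}\right\rfloor\ \le\ k(\eta)\ \le\ \left\lceil\sqrt{\frac w{\alpha\eta}}\,\log_2\frac{13w}{\alpha\eta}\right\rceil .
$$
The same bounds hold if the mean is added as a head.

For fixed $\alpha$ and $H$ and small $(m+1)\epsilon$, Theorems 4.1 and 5.2 give, up to factors independent of $N$ and $d$,
$$
n^\star=N\cdot(d/N)^{\tilde\Theta\left(\sqrt{(m+1)\epsilon}\right)} .
$$
The upper bound uses Chebyshev polynomials in the way that [23] treats intersections of halfspaces. The lower bound constructs a quadratic curve of distributions along which CVaR oscillates many times.

### 5.3 EVaR

**Theorem 5.3.** Let $\rho=\mathrm{EVaR}_\alpha$.

(a) Without heads, there are $c_\alpha,C_\alpha>0$ such that for all sufficiently small $\eta$,
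$$
c_\alpha\,\eta^{-1/3}\log^{-1/2}(1/\eta)\ \le\ k(\eta)\ \le\ C_\alpha\,\eta^{-1/2}\log^3(1/\eta).
$$

(b) Let the heads be $\mathrm{ERM}_\beta$ for $\beta$ in a finite set $\mathcal B$. Suppose that restricting the supremum in EVaR to $\mathcal B$ loses at most $\delta$ on $\mathcal P$. Then $k(\eta)=1$ for every $\eta>\delta$.

The grids of [1, 3] satisfy the condition in (b). Learning ERM value functions on a grid is therefore more than a computational device. If these functions can be represented, $O(d)$ samples suffice. If only the EVaR value function can be represented, every learner needs $\frac14N(d/N)^{\tilde O(\epsilon^{1/3})}$ samples.

## 6 Conclusion and Limitations

We showed that one integer governs how the sample complexity of risk-averse RL depends on the number of states and the size of the function class. Elicitable risk measures such as ERM sit at the bottom of an infinite hierarchy. Every level of the hierarchy contains a coherent risk measure, while CVaR and EVaR climb through it at a polynomial rate as the accuracy increases.

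The analysis has several limitations. Algorithm 1 enumerates the function classes, so it is not computationally efficient. The constant $K$ comes from compactness, and we do not determine its dependence on $\epsilon$, $C$ or $H$. The upper bound assumes completeness and strong coverage, and for risk measures other than ERM it concerns the nested objective. Finally, a logarithmic gap remains for CVaR, and we leave open where the growth exponent of the order of EVaR lies between $1/3$ and $1/2$.

## References

1. X. Su, J. L. Hau, G. Doko, K. Panaganti, M. Petrik. Risk-averse total-reward reinforcement learning. *NeurIPS*, 2025.
2. X. Su, J. Grand-Clément, M. Petrik. Risk-averse total-reward MDPs with ERM and EVaR. *AAAI*, 2025.
3. J. L. Hau, M. Petrik, M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. *AISTATS*, 2023.
4. J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
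5. K. Panaganti, Z. Xu, D. Kalathil, M. Ghavamzadeh. Robust reinforcement learning using offline data. *NeurIPS*, 2022.
6. T. Lam, A. Verma, B. K. H. Low, P. Jaillet. Risk-aware reinforcement learning with coherent risk measures and non-linear function approximation. *ICLR*, 2023.
7. O. Mortensen, M. S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.
8. S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 2006.
9. T. Gneiting. Making and evaluating point forecasts. *JASA*, 2011.
10. J. F. Ziegel. Coherence and elicitability. *Mathematical Finance*, 2016.
11. S. Casalaina-Martin, R. Frongillo, T. Morgan, B. Waggoner. Multi-observation elicitation. *COLT*, 2017.
12. R. Frongillo, N. A. Mehta, T. Morgan, B. Waggoner. Multi-observation regression. *AISTATS*, 2019.
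13. D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
14. A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *JOTA*, 2012.
15. A. Cherny, D. Madan. New measures for performance evaluation. *Review of Financial Studies*, 2009.
16. R. T. Rockafellar, S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 2002.
17. Ö. Çavuş, A. Ruszczyński. Risk-averse control of undiscounted transient Markov models. *SIAM Journal on Control and Optimization*, 2014.
18. R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.
19. T. Xie, N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.
20. L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
21. S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.
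22. M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. G. Bellemare, W. Dabney. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.
23. A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
24. Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 1973.
25. D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.
26. R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.

## A Proofs of Sections 2 and 3

### A.1 Proof of Lemma 2.2

Fix $\pi$ and $v$. Define a new transition law $\mathbb Q$ by giving each transition from a non-sink state $s$ the density
$$
\exp\big(-\beta(\tilde r+v(\tilde s')-T^\pi v(s))\big)
$$
with respect to the original law. This density is at least $e^{-4\beta}$. The termination time $\tilde\sigma$ therefore satisfies $\mathbb Q[\tilde\sigma>jt_0]\le(1-e^{-4\beta t_0}/2)^j$.

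It follows that $\mathbb E_{\mathbb Q}e^{\beta\tilde\sigma/H}\le e^\beta$ for some $H\ge1$ that depends only on $\beta$ and $t_0$. For $\xi\le1/H$, Jensen's inequality gives
$$
\mathbb E_{\mathbb Q}e^{\beta\xi\tilde\sigma}\le e^{\beta H\xi},\qquad\mathbb E_{\mathbb Q}e^{-\beta\xi\tilde\sigma}\ge e^{-\beta H\xi}.
$$
The tower property of ERM and a change of measure give
$$
e^{-\beta((T^\pi)^t0)(s)}=e^{-\beta v(s)}\,\mathbb E_{\mathbb Q}\exp\Big(\beta v(\tilde s_t)+\beta\sum_{j<t\wedge\tilde\sigma}(v-T^\pi v)(\tilde s_j)\Big).
$$
The sum is at least $-\xi\tilde\sigma$ if $T^\pi v\le v+\xi$, and at most $\xi\tilde\sigma$ if $T^\pi v\ge v-\xi$. Since $v(\tilde s_t)\to0$ almost surely, dominated convergence proves both implications. ∎

### A.2 Proof of Lemma 3.2

The map $\rho$ is uniformly continuous on $\mathcal P$, and empirical distribution functions converge uniformly in probability at a rate independent of $P$. For large $k$, the risk of the empirical law of $k$ draws is thus within $\eta/3$ of $\rho(P)$ with probability at least $2/3$, for every $P$. Such $k$ distinguishes all $\eta$-separated priors, so $k(\eta)$ is finite.

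Now let $k=k(\eta)$ and fix $\gamma,\gamma'$. Let $\mathcal K_\gamma$ be the set of laws $\Lambda^{(k)}$ with $\Lambda$ concentrated on $\{\Gamma=\gamma\}$. It is convex. It is also weakly compact, as a continuous image of the set of priors on a compact set.

The sets $\mathcal K_\gamma$ and $\mathcal K_{\gamma'}$ are disjoint by Definition 3.1. By the Hahn–Banach theorem, a continuous function $\psi$ separates them strictly. After shifting and scaling, $|\psi|\le1$, and for some $c'>0$ the integral of $\psi$ is at least $2c'$ on $\mathcal K_\gamma$ and at most $-2c'$ on $\mathcal K_{\gamma'}$.

The set $\{P:\int\psi\,dP^{\otimes k}\le c'\}$ is compact, and its image under $\Gamma$ does not contain $\gamma$. The analogous statement holds for $\gamma'$. Hence, for some $\zeta'>0$, the required inequalities hold with margin $c'$ and radius $2\zeta'$. The same $\psi$ then works with radius $\zeta'$ for every pair within distance $\zeta'$ of $(\gamma,\gamma')$.

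The set of pairs in the lemma is compact, so finitely many of these neighborhoods cover it. Take the smallest margin and radius, and reduce the radius to at most $\eta$. ∎

## B Proofs of Section 4

Throughout the upper bound, let $\eta:=\epsilon/(24H)$ and $k:=k(\eta)$. Choose $\tau>0$ so that $8C\tau\le\eta$ and
$$
|\rho[\tilde y]-\rho[\tilde z]|\le\eta\quad\text{whenever }\tilde y,\tilde z\in[-2,2]\text{ and }\mathbb P[\tilde y\ne\tilde z]\le4C\tau. \tag{4}
$$
This is possible by uniform continuity.

### B.1 Counting Groups

**Lemma B.1.** If $n\ge Kd^{1/k}N^{1-1/k}$ and $K$ is large enough, then with probability at least $29/30$, every set $\mathcal D(g,g')$ of $\nu$-measure at least $\tau$ contains at least $\ell$ groups.

*Proof.* For a Poisson variable $\tilde n$ of mean $t$, let $h(t):=-\log\mathbb Ee^{-\lfloor\tilde n/k\rfloor}$. The function $h$ is continuous and positive on $(0,\infty)$. Moreover, $h(t)/t^k\to(1-e^{-1})/k!$ as $t\to0$, and $h(t)\ge t(1-e^{-1/k})-1$. Thus $h(t)\ge c_k\min\{t,t^k\}$ for some $c_k>0$.

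Replace the sample size by an independent Poisson variable of mean $n/60$. It exceeds $n$ with probability at most $1/60$, and additional samples cannot reduce the number of groups. The counts at different pairs are now independent Poisson variables with means $t_x=n\nu(x)/60$.

Let $\nu(\mathcal D)\ge\tau$ and $u:=n\tau/120$. The means $t_x$ over $\mathcal D$ add up to at least $2u$. Either those with $t_x>1$ or those with $t_x\le1$ add up to at least $u$. Using convexity in the second case,
$$
\sum_{x\in\mathcal D}\min\{t_x,t_x^k\}\ \ge\ \min\{u,\ u^k/N^{k-1}\}\ \ge\ K\tau d/120,
$$
provided that $K\tau\ge120$. By the exponential Markov inequality, $\mathcal D$ has fewer than $\ell$ groups with probability at most $\exp(\ell-c_kK\tau d/120)$. There are at most $4^d$ sets and $\ell=O(d)$, so the union bound is at most $1/60$ for large $K$. ∎

### B.2 From Bellman Errors to Policies

**Lemma B.2.** If $f\in\mathcal F$ satisfies $\nu(|f-Bf|>5\eta)\le4\tau$, then every greedy policy $\pi$ for $f$ is $\epsilon$-optimal.

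*Proof.* Let $\mathcal W$ be the set of states $s$ with $|f-Bf|(s,a)>5\eta$ for some $a$. By coverage, $\mu(\mathcal W)\le4C\tau$ and $p(\mathcal W\mid x)\le4C\tau$ for every $x$.

Suppose that $v\colon\mathcal S\to[-1,1]$ is within $5\eta$ of $v_f$ outside $\mathcal W$. Change $v$ to $v_f$ first on $\mathcal W$, using (4), and then elsewhere, using monotonicity and translation invariance. This gives
$$
\|T^{\pi'}v-T^{\pi'}v_f\|\le6\eta\qquad\text{for every policy }\pi'. \tag{5}
$$
Both $v_-(s):=(Bf)(s,\pi(s))$ and $v_+(s):=\max_a(Bf)(s,a)$ are such functions. Since $T^\pi v_f=v_-$ and $T^{\pi'}v_f\le v_+$, inequality (5) yields
$$
T^\pi v_-\ge v_--6\eta,\qquad T^{\pi'}v_+\le v_++6\eta .
$$
As $6\eta\le1/H$, Assumption 2.1 gives $v^\star-v^\pi\le v_+-v_-+12H\eta$. The difference $v_+-v_-$ is at most $10\eta$ outside $\mathcal W$ and at most $2$ on $\mathcal W$. The average loss is therefore at most $10\eta+8C\tau+12H\eta\le23H\eta\le\epsilon$. ∎

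### B.3 Upper Bound in Theorem 4.1

Allow the error $\zeta$ in Assumption 2.4. Thus some $f^\circ\in\mathcal F$ has $\|Bf^\circ-f^\circ\|\le\zeta$, and for each $f$ some $g^f\in\mathcal G$ is within $\zeta$ of $x\mapsto\Gamma(P_{f,x})$. For large $K$, each of the following events has probability at least $29/30$.

1. The conclusion of Lemma B.1 holds.
2. For every $f$, the function $g^f$ survives its tournament. Indeed, given the sampled pairs, the groups are independent, and a group at $x$ has targets with law $P_{f,x}^{\otimes k}$. By Lemma 3.2 and Hoeffding's inequality, a comparison eliminates $g^f$ with probability at most $e^{-\ell c^2/2}$. There are at most $4^d$ such comparisons.
3. For all $f$ and $g$, the empirical frequency of $\{|f-g_0|>3\eta\}$ is within $\tau$ of its $\nu$-measure. This follows from Hoeffding's inequality because $n\ge Kd$.

Assume that all three events hold. Both $g^f$ and $\hat g^f$ survive, so they are equal or their comparison was skipped. In either case $\nu(\mathcal D(g^f,\hat g^f))<\tau$. Since $\zeta\le\eta$,
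$$
\nu\big(|\hat g_0^f-Bf|>2\eta\big)<\tau\qquad\text{for all }f\in\mathcal F. \tag{6}
$$
For $f^\circ$, the fraction in step 3 of the algorithm is consequently at most $2\tau$. The chosen $f$ then satisfies $\nu(|f-\hat g_0^f|>3\eta)\le3\tau$. Together with (6), this is the hypothesis of Lemma B.2. ∎

### B.4 Lower Bound in Theorem 4.1

Now let $k:=k(16\epsilon)$. There are $16\epsilon$-separated priors $\Lambda_0,\Lambda_1$ that give the same law to any $k-1$ or fewer draws. For $k\ge2$, this is Definition 3.1. For $k=1$, use the constant rewards $0$ and $1$. Let $\gamma^0,\gamma^1$ be their critic values, ordered so that $\Delta:=\gamma_0^1-\gamma_0^0\ge16\epsilon$.

*Instances.* Take $d$ blocks of $J:=\lfloor N/(2d)\rfloor$ states, two actions, and uniform $\mu$ and $\nu$. Every action leads to the sink. Draw an independent fair bit $\tilde\sigma_j$ for each block $j$. For each state $s$ of that block, independently draw a law $P_s$ from $\Lambda_{\tilde\sigma_j}$. Action 1 at $s$ has reward law $P_s$. Action 2 has the constant reward $(\gamma_0^0+\gamma_0^1)/2$.

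Assumptions 2.1 and 2.3 hold with $H=1$ and $C=2$. Targets equal rewards, so $Bf$ and $x\mapsto\Gamma(P_{f,x})$ depend only on the bits. Taking one function per bit vector gives fixed classes that satisfy Assumption 2.4 for every realization. Action 1 is optimal exactly in the blocks with bit 1, and a wrong action loses $\Delta/2$.

*Indistinguishability.* Suppose that $n\le\frac14d^{1/k}N^{1-1/k}$. Since $J\ge N/(4d)$, we have $n\le dJ^{1-1/k}$. Let $E_j$ be the event that action 1 is sampled fewer than $k$ times at every state of block $j$. Then
$$
\mathbb P[E_j^c]\le J\big(n/(2dJ)\big)^k\le2^{-k}\le\tfrac12 .
$$
Condition on any sequence of sampled pairs for which $E_j$ holds. Rewards at different states of block $j$ are independent given $\tilde\sigma_j$, and their law at each state does not depend on $\tilde\sigma_j$. The data are therefore independent of this bit.

Any learner thus chooses the wrong action at each state with probability at least $1/4$. The fraction of wrong actions has mean at least $1/4$, so it exceeds $1/8$ with probability at least $1/7$. In that event the loss exceeds $\Delta/16\ge\epsilon$. Some fixed instance therefore has failure probability at least $1/7>0.1$. ∎

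## C Proofs of Section 5

### C.1 Standard Results

A polynomial of degree at most $k$ in expectations $\mathbb E_Ph_i(\tilde x)$ is the integral of a fixed function against $P^{\otimes k}$. If such a polynomial strictly separates two level sets, then $k$ draws distinguish any priors on them. Conversely, along a polynomial family of laws, the tests of Lemma 3.2 become polynomials in the parameters.

We also use two classical inequalities.

- The Chebyshev polynomial $\mathsf T_k$ satisfies $|\mathsf T_k|\le1$ on $[-1,1]$. It increases on $[1,\infty)$, where $\mathsf T_k(1+z)\ge\frac12(1+\sqrt{2z})^k$.
- The Remez inequality [24] states that if $A$ is a polynomial of degree at most $k$, $I$ is an interval, and $E\subseteq I$ has positive measure, then $\sup_I|A|\le(4|I|/|E|)^k\sup_E|A|$.

### C.2 Proof of Theorem 5.1

If $\varphi(p)=\sum_{i=1}^jc_ip^i$, then (1) gives $\rho(P)=\sum_ic_i\,\mathbb E\min\{\tilde x_1,\dots,\tilde x_i\}$. Hence $k^\star\le j$.

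For the converse, suppose that $k:=k^\star$ is finite. We show that $\varphi$ is a polynomial of degree at most $k$.

*Step 1: a polynomial identity.* Fix $\bar p\in(0,1)$ at which $\varphi$ has a positive derivative. Such points exist arbitrarily close to $1$. Put
$$
\mathcal O:=\{p\in\mathbb R^k:\bar p>p_1>\dots>p_k>0\},\qquad G(p):=\sum_{j=1}^k\varphi(p_j).
$$
For $p\in\mathcal O$, $y\in\mathbb R$ and small $\delta>0$, consider the law on $\{-1,0,\delta,\dots,k\delta\}$ with
$$
\mathbb P[\tilde x\ge0]=\bar p-\delta y/\varphi'(\bar p),\qquad\mathbb P[\tilde x\ge j\delta]=p_j\quad(j=1,\dots,k).
$$
Let $a:=-1+\varphi(\bar p)$. By (1), for fixed $(y,p)$ the risk of this law is $a+\delta(G(p)-y)+o(\delta)$.

The expectation of a test that separates the levels $a$ and $a+\delta^2$ is a polynomial $\Psi_\delta(y,p)$ of total degree at most $k$. Fix $p$ and $\xi>0$. For small $\delta$, the risk takes both values $a$ and $a+\delta^2$ as $y$ ranges over $[G(p)-\xi,G(p)+\xi]$. Hence $\Psi_\delta(\cdot,p)$ changes sign in this interval.

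Normalize the coefficient vectors of $\Psi_\delta$ and pass to a convergent subsequence as $\delta\to0$. The limit is a nonzero polynomial $\Psi$ of degree at most $k$ with
$$
\Psi(G(p),p)=0\qquad\text{for all }p\in\mathcal O. \tag{7}
$$

*Step 2: $\varphi$ is piecewise polynomial.* Write $\Psi=\sum_{i=0}^JA_i(p)y^i$ with $A_J\ne0$. Since $\mathcal O$ is open, $J\ge1$. Choose a monomial of maximal degree in $A_J$. Its degree is at most $k-J$, so there is a set $\mathcal J$ of $J$ indices whose variables do not appear in it.

Suppose that there are disjoint open intervals $I_1>\dots>I_k$ in $(0,\bar p)$, on none of which $\varphi$ is a polynomial of degree at most $k$. On each $I_j$, some divided difference of $\varphi$ of order $k+1$ is nonzero. It gives a finitely supported signed measure $\lambda_j$ that annihilates polynomials of degree at most $k$ and has $\int\varphi\,d\lambda_j=1$.

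Expand the powers of $G$ in (7), and integrate $p_j$ against $\lambda_j$ for every $j\in\mathcal J$. Each term that lacks a factor $\varphi(p_j)$ for some $j\in\mathcal J$ vanishes. What remains is
$$
J!\int A_J(p)\prod_{j\in\mathcal J}\varphi(p_j)\,d\lambda_j(p_j)=0 .
$$
This is a polynomial identity in the other variables. Because the chosen monomial has maximal degree, its coefficient here is $J!$ times its coefficient in $A_J$, which is nonzero. This is a contradiction.

Consequently, all but at most $k-1$ points of $(0,\bar p)$ have a neighborhood on which $\varphi$ is a polynomial of degree at most $k$.

*Step 3: there are no exceptional points.* Suppose that $z$ is one. Then $\varphi$ equals polynomials $\varphi_-$ and $\varphi_+$ just to the left and right of $z$. They are different, since otherwise continuity would make $z$ non-exceptional. For $i=0,\dots,k$, define
$$
G_i(p):=\sum_{j\le i}\varphi_+(p_j)+\sum_{j>i}\varphi_-(p_j).
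$$
Each $G_i$ agrees with $G$ on a non-empty open subset of $\mathcal O$. By (7), $\Psi(G_i(p),p)$ is the zero polynomial. The $G_i$ are therefore $k+1$ distinct roots, in the integral domain $\mathbb R[p]$, of a nonzero polynomial in $y$ of degree at most $k$. This is impossible.

Thus $\varphi$ is a single polynomial of degree at most $k$ on $(0,\bar p)$. Letting $\bar p\to1$ completes the proof. ∎

### C.3 Proof of Theorem 5.2

*Upper bound.* Consider $\eta$-separated priors with CVaR values $a$ and $b\ge a+\eta$. If their heads differ, one draw distinguishes them, because the heads are expectations. Assume that the heads agree.

The function $t\mapsto L_t(P)$ in (2) is concave and $(1/\alpha)$-Lipschitz. Its values at $t_1,\dots,t_m$ are the same for all $P$ in both level sets. Let $t_j$ have the largest value and put $I:=[t_j-w,t_j+w]$. If $m=0$, put $I:=[-1,1]$. By concavity, $I$ contains a maximizer for every such $P$. Hence $L_t(P)\ge\mathrm{CVaR}_\alpha(P)-2w/\alpha$ on $I$.

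Choose $\mathcal T\subseteq I$ with $|\mathcal T|\le3w/(\alpha\eta)$ such that every point of $I$ is within $\alpha\eta/2$ of $\mathcal T$. Define
$$
u_t(P):=1+\alpha(L_t(P)-a)/w,\qquad\Psi(P):=\sum_{t\in\mathcal T}\mathsf T_k(u_t(P)).
$$
On level $a$, all $u_t$ lie in $[-1,1]$, so $\Psi\le|\mathcal T|$. On level $b$, all $u_t$ are at least $-1$ and one is at least $1+\alpha\eta/(2w)$. There,
$$
\Psi\ \ge\ \tfrac12\big(1+\sqrt{\alpha\eta/w}\big)^k-|\mathcal T|\ \ge\ \tfrac12\,2^{k\sqrt{\alpha\eta/w}}-|\mathcal T| .
$$
For the stated $k$, this exceeds $|\mathcal T|$.

*Lower bound.* Fix an integer $l\ge2$. For $t\in[0,1]$, let $h(t):=t^2/2+t/(2l)$, so that $0\le h(t)\le t$. Let $P_t$ be the law on $[-1,2]$ whose distribution function is
$$
F_t(z):=\begin{cases}
\alpha\kappa h(t),&-1\le z<0,\\
\alpha\big(1+\kappa(j/l-t)\big),&j/l\le z<(j+1)/l,\quad j=0,\dots,l-1,\\
\alpha\big(1+\kappa(1+t-h(t))\big),&1\le z<2.
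\end{cases}
$$
The choice of $\kappa$ makes $F_t$ non-decreasing with values in $[0,1]$. Its integral over $[-1,2]$ does not depend on $t$, so all $P_t$ have the same mean. By (1),
$$
\mathrm{CVaR}_\alpha(P_t)=-1+\int_{-1}^2\big(1-F_t(z)/\alpha\big)_+dz=\kappa\Big(\frac1l\sum_{j=0}^{l-1}(t-j/l)_+-h(t)\Big).
$$
The first term in the last parenthesis is the piecewise linear interpolant of $h$ at the multiples of $1/l$. At $t=i/(2l)$, CVaR therefore equals $0$ for even $i$ and $\kappa/(8l^2)$ for odd $i$.

Define two priors by giving $P_{i/(2l)}$ the weight $2^{1-2l}\binom{2l}{i}$, using even $i$ for one and odd $i$ for the other. Each atom of $P_t^{\otimes(l-1)}$ has a probability that is a polynomial in $t$ of degree at most $2l-2$. Its finite difference of order $2l$ vanishes. The two priors thus give the same law to $l-1$ draws.

Finally, map $[-1,2]$ increasingly and affinely onto $[-1,-1+w]$. The heads (3) now depend only on the mean, so they are constant. The CVaR gap becomes $\kappa w/(24l^2)$. Hence $k(\eta)\ge l$ whenever $\eta\le\kappa w/(24l^2)$. ∎

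### C.4 Proof of Theorem 5.3

For (b), two laws with the same heads have EVaR values within $\delta$ of each other. Priors that are $\eta$-separated therefore differ in some $\mathbb Ee^{-\beta\tilde x}$, and one draw distinguishes them. We now prove (a), writing $\lambda:=\log(1/\alpha)$.

#### Upper bound

*Step 1: a grid of risk levels.* Let $\eta\le1$ and $\delta:=\sqrt{\alpha\eta/6}$. Form a geometric grid that starts at $\bar\beta:=2\lambda/\eta$, has ratio $1-\delta$, and stops at the first point that is at most $\lambda/2$. It has $J=O(\eta^{-1/2}\log(1/\eta))$ points, all at least $\lambda/4$.

Let $P$ have EVaR value $b$. Put $\tilde y:=\tilde x-b\in[-2,2]$ and $M(\beta):=\mathbb Ee^{-\beta\tilde y}$. By the definition of EVaR, $M\ge\alpha$ on $(0,\infty)$. We claim that
$$
M(\beta)\le\alpha e^{\beta\eta/2}\quad\text{for some grid point }\beta. \tag{8}
$$
If $M(\bar\beta)\le1$, take $\beta=\bar\beta$. Otherwise $\mathrm{ERM}_{\bar\beta}(P)<b$. Since ERM is non-increasing in $\beta$, the supremum in EVaR is then attained at some $\beta^\star<\bar\beta$. There, $M(\beta^\star)=\alpha$ and $M'(\beta^\star)=0$. Also $\beta^\star\ge\lambda/2$, because $M(\beta)\ge e^{-2\beta}$.

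The condition $M'(\beta^\star)=0$ reads $\mathbb E[\tilde y_-e^{-\beta^\star\tilde y}]=\mathbb E[\tilde y_+e^{-\beta^\star\tilde y}]$. Using $ye^{-\beta y}\le1/(e\beta)$, we obtain for $\beta\in[\beta^\star/2,\beta^\star]$ that
$$
M''(\beta)\le2\,\mathbb E[\tilde y_+e^{-\beta\tilde y}]+2\,\mathbb E[\tilde y_-e^{-\beta^\star\tilde y}]\le\frac2{e\beta}+\frac2{e\beta^\star}\le\frac3{\beta^\star}.
$$
Some grid point $\beta$ lies in $[(1-\delta)\beta^\star,\beta^\star]$. Taylor's theorem gives $M(\beta)\le\alpha+3\delta^2\beta=\alpha(1+\beta\eta/2)$, which proves (8).

*Step 2: a separating polynomial.* Consider levels $a$ and $b\ge a+\eta$. For each grid point $\beta_j$, let
$$
Z_j(P):=\alpha^{-1}\mathbb E_Pe^{-\beta_j(\tilde x-a)},\qquad u_j:=\frac{z-Z_j}{z+Z_j}\in(-1,1),\qquad z:=e^{-\lambda\eta/16}.
$$
On level $a$, every $Z_j$ is at least $1$. On level $b$, some $Z_j$ is at most $z^2$, by (8). With $\omega:=(1-z)/(1+z)$, this means that all $u_j\le-\omega$ on level $a$, and some $u_j\ge\omega$ on level $b$.

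We combine these conditions by the rational approximation of [25, 26]. Take the least integers $l,s\ge1$ with $2^{-l}\le\omega$ and $9^s\ge4J$, and put
$$
Q(u):=\prod_{i=0}^l(u+2^{-i})^{2s},\qquad R(u):=\frac{Q(u)}{Q(u)+Q(-u)}\in[0,1].
$$
The denominator is positive for all real $u$. For $u\in[\omega,1]$, all ratios $|u-2^{-i}|/(u+2^{-i})$ are at most $1$, and one is at most $1/3$. Hence $R\ge1/2$ on $[\omega,1]$ and $R\le1/(4J)$ on $[-1,-\omega]$.

It follows that $\sum_jR(u_j)-1/3$ is negative on level $a$ and positive on level $b$. Let $D:=2s(l+1)=O(\log^2(1/\eta))$, and multiply by the positive quantity
$$
\prod_j(z+Z_j)^D\big(Q(u_j)+Q(-u_j)\big).
$$
The result is a separating polynomial of degree at most $JD$ in the expectations $Z_j$. This proves the upper bound.

#### Lower bound

*Step 1: locating two level sets.* For small $\theta>0$, $t\in[0,1]$ and $y\in I:=[\alpha/4,\alpha/2]$, let $P_{t,y}$ give the outcomes $-1,0,\theta$ the probabilities
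$$
t,\qquad(1-t)y,\qquad(1-t)(1-y).
$$
Its transform is $M(\beta):=\mathbb Ee^{-\beta\tilde x}=te^\beta+(1-t)\big(y+(1-y)e^{-\theta\beta}\big)$. Define
$$
\beta_y:=\frac1\theta\log\frac{1-y}{\alpha-y},\qquad\Delta:=\theta^{-1/2}.
$$
Then $y+(1-y)e^{-\theta\beta_y}=\alpha$ and $d\beta_y/dy\ge(1-\alpha)/\theta$.

At $t=e^{-\beta_y}$, we have $M(\beta)\ge t+(1-t)\alpha\ge\alpha$ for $\beta\le\beta_y$, and $M(\beta)\ge1$ for $\beta\ge\beta_y$. So EVaR is at most $0$.

At $t=e^{-\beta_y-2\Delta}$ and for small $\theta$,
$$
M(\beta_y+\Delta)\le e^{-\Delta}+\alpha-\tfrac\alpha2\big(1-e^{-\sqrt\theta}\big)\le\alpha\big(1-\sqrt\theta/4\big).
$$
So EVaR is at least $\sqrt\theta/(4(\beta_y+\Delta))$. This is at least $\eta:=c\,\theta^{3/2}$, for a constant $c>0$ that depends only on $\alpha$.

Let $k:=k(\eta)$. The expectation under $P_{t,y}$ of a test that separates the levels $0$ and $\eta$ is a polynomial
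$$
\Psi(t,y)=\sum_{i=0}^kA_i(y)t^i,\qquad\deg A_i\le k .
$$
By continuity, both levels occur between the two values of $t$ above. Hence, for every $y\in I$, the polynomial $\Psi(\cdot,y)$ changes sign and has a root $e^{s(y)}$ with
$$
|s(y)+\beta_y|\le2\Delta. \tag{9}
$$

*Step 2: restricting the roots.* Consider only the indices $i$ with $A_i\ne0$. Put $c_i:=\log\sup_I|A_i|$ and $L:=k\log(8k+8)$. By the Remez inequality, the set where $\log|A_i|\le c_i-L$ has measure at most $|I|/(2k+2)$. Thus there is a set $I'\subseteq I$ of measure at least $\alpha/8$ on which
$$
c_i-L\le\log|A_i(y)|\le c_i\qquad\text{for all }i .
$$
The function $s\mapsto\max_i(c_i+is)$ has at most $k$ breakpoints. Suppose that $s$ is farther than $L+\log k$ from all of them. Since the slopes are distinct integers, the maximizing line exceeds every other line at $s$ by more than $L+\log k$. For $y\in I'$, one term of $\Psi(e^s,y)$ is then larger in absolute value than the sum of the others, so $\Psi(e^s,y)\ne0$.

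By (9), for each $y\in I'$ the number $-\beta_y$ is therefore within $L+\log k+2\Delta$ of a breakpoint. The bound on $d\beta_y/dy$ gives
$$
\frac\alpha8\ \le\ \frac{2k\theta}{1-\alpha}\Big(k\log(8k+8)+\log k+2\theta^{-1/2}\Big).
$$
Consequently $k=\Omega\big(\theta^{-1/2}\log^{-1/2}(1/\theta)\big)$. Substituting $\theta=(\eta/c)^{2/3}$ completes the proof. ∎
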